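\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\supp}{\mathsf{supp}}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Wiretap Channels with a Gaussian Legitimate Link: Worst-Case Support Size of the Secrecy-Capacity-Achieving Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large the support of the secrecy-capacity-achieving input can be when the legitimate channel is Gaussian, with noise variance $\sigma_1^2$ and amplitude constraint $\A$, and the eavesdropper is degraded. For a Gaussian eavesdropper, Barletta and Dytso gave an upper bound of order $\A^2/\sigma_1^2$, whose constant diverges as the two noise levels merge. We show that $1+\A^2/\sigma_1^2$ is the exact order of the worst case over all eavesdroppers who observe the legitimate output plus independent nonconstant noise. The upper bound has an absolute constant. The lower bound is attained by rare Gaussian impulses whose parameters depend on $\A/\sigma_1$. Without additivity, discreteness itself fails: every symmetric input on $[-\A,\A]$ with $\E[\e^{-X^2/(2\sigma_1^2)}]\le 1/4$ is the unique optimal input for some degraded eavesdropper. This includes the uniform distribution when $\A\ge 5.02\,\sigma_1$.
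\end{abstract}

\section{Introduction}
Let an input $X$ with $|X|\le\A$ reach the legitimate receiver as
\begin{equation}
Y_1=X+N_1,
\end{equation}
where $N_1\sim\mathcal N(0,\sigma_1^2)$ is independent of $X$. The eavesdropper observes the output $Y_2$ of a channel $P_{Y_2|Y_1}$. We call the eavesdropper \emph{additive} if
\begin{equation}
Y_2=Y_1+N,
\end{equation}
where the real random variable $N$ is independent of $(X,N_1)$ and is not almost surely constant. The choice $N\sim\mathcal N(0,\sigma_2^2-\sigma_1^2)$ gives the Gaussian wiretap channel. Since the eavesdropper is degraded, the secrecy-capacity is
\begin{equation}
C_s=\max_{P_X:\,|X|\le\A}S(P_X),\qquad S(P_X)=I(X;Y_1)-I(X;Y_2).
\end{equation}
Our question is how much the legitimate channel alone says about the support of a maximizer $P_{X^\star}$.

\paragraph{Literature Review}
The model goes back to Wyner \cite{wyner}. For a Gaussian eavesdropper, Ozel et al.\ \cite{ozel} adapted Smith's argument \cite{smith} to show that the support is finite. Optimality conditions for degraded additive channels were studied in \cite{egan}. The closest work to ours is that of Barletta and Dytso \cite{BD}, who extended the zero-counting method of \cite{DYPS} to prove, for a Gaussian eavesdropper, that
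\begin{equation}
|\supp(P_{X^\star})|\le\rho\frac{\A^2}{\sigma_1^2}+O(\log\A),\qquad
\rho=(2\e+1)^2\Big(\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}\Big)^2+\Big(\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}+1\Big)^2. \label{eq:BD}
\end{equation}
They proposed the wiretap channel as a test of whether such bounds extend to networks, and they asked for lower bounds that grow with $\A$. Vector channels and the first changes of the support are treated in \cite{favano,liu}.

Without an eavesdropper, the quadratic order is now known to be loose. After lower bounds of order $\A\sqrt{\log\A}$ \cite{WBD} and $\A^{4/3}$ \cite{firdaus}, the support size is known to be asymptotic to a constant times $\A^{4/3}$; see Li \cite{li}, who also reports an independent derivation by Fan, Zou, Gao and Wang. For the related least favorable prior of a bounded normal mean, a lower bound of order $\A\sqrt{\log\A}$ appears in \cite{fisher}. One might therefore expect a subquadratic bound to hold whenever the legitimate channel is Gaussian.

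\paragraph{Outline and Contributions}
Section~\ref{sec:main} states three results. First, a quadratic bound with an absolute constant holds for every additive eavesdropper. In the Gaussian case, this removes the divergence of $\rho$ in \eqref{eq:BD} as $\sigma_2\downarrow\sigma_1$. Second, at every large amplitude some additive eavesdropper forces quadratically many mass points, which is polynomially more than the legitimate channel needs on its own. Third, for general degraded eavesdroppers, every sufficiently spread symmetric distribution occurs as the unique optimal input. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} discusses the scope of the examples.

\paragraph{Notation}
Logarithms are natural. We write $\D$, $\mathsf H$ and $\mathsf h$ for relative entropy, entropy and differential entropy. The $\mathcal N(0,\sigma^2)$ density is $\phi_\sigma$, with $\phi=\phi_1$, and $W$ is a standard Gaussian variable. An \emph{input} is a distribution on $[-\A,\A]$, and $P_{Y_i}$, $Q_{Y_i}$ are the output distributions induced by inputs $P$, $Q$. The unit mass at $x$ is $\delta_x$, and $t_+=\max(t,0)$.

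\section{Main Results}\label{sec:main}
We begin with the optimality conditions. They are standard \cite{ozel,egan}; the short argument below, which for Gaussian eavesdroppers can be found in \cite[Lemma~1]{liu}, works for every degraded eavesdropper.

\begin{lemma}\label{lem:kkt}
For an input $P$ and $x\in\mathbb R$, let
\begin{align}
\Xi(x)&=\D(P_{Y_1|X=x}\|P_{Y_1})-\D(P_{Y_2|X=x}\|P_{Y_2})\label{eq:Xi}\\
&=\D(P_{Y_1|Y_2,X=x}\|P_{Y_1|Y_2}\,|\,P_{Y_2|X=x}).\label{eq:Xicond}
\end{align}
Then every input $Q$ satisfies
\begin{equation}
S(Q)=\int\Xi\dd Q-\D(Q_{Y_1|Y_2}\|P_{Y_1|Y_2}\,|\,Q_{Y_2}).\label{eq:gap}
\end{equation}
An optimal input exists. The input $P$ is optimal if and only if $\Xi\le S(P)$ on $[-\A,\A]$, and then $\Xi=C_s$ holds $P$-almost surely.
\end{lemma}
\begin{IEEEproof}
Under $Q$ we have $I(X;Y_i)=\int\D(P_{Y_i|X=x}\|P_{Y_i})\dd Q-\D(Q_{Y_i}\|P_{Y_i})$, with all terms finite. The chain rule gives \eqref{eq:Xicond} and \eqref{eq:gap}, and sufficiency follows. For necessity, take $Q=(1-t)P+t\delta_x$ and let $t\downarrow0$. The divergence in \eqref{eq:gap} is at most $t^2\chi^2(P_{Y_1|X=x}\|P_{Y_1})=O(t^2)$, so $\Xi(x)\le S(P)=\int\Xi\dd P$.

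The first term of \eqref{eq:Xi} is continuous and the second is lower semicontinuous. Hence, if $Q_j\to P$ weakly, then $\limsup S(Q_j)\le\limsup\int\Xi\dd Q_j\le S(P)$. Existence follows by compactness.
\end{IEEEproof}

The first result makes no moment, symmetry or smoothness assumption on $N$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K_0$ such that, for all $\A,\sigma_1>0$ and every additive eavesdropper, the optimal input is unique and
\begin{equation}
|\supp(P_{X^\star})|\le K_0\Big(1+\frac{\A^2}{\sigma_1^2}\Big).\label{eq:upper}
\end{equation}
\end{theorem}

The matching example uses Bernoulli--Gaussian impulsive noise. Define $\theta>0$ by $\E[W^2\mathbf 1_{\{|W|<\theta\}}]=1/2$. For $\tau>1$, let
\begin{equation}
N\sim(1-p)\,\delta_0+p\,\mathcal N\big(0,(\tau^2-1)\sigma_1^2\big),\qquad p=\frac1{1+\e^{\theta^2\tau^2/2}}.\label{eq:noise}
\end{equation}
The total noise of the eavesdropper is then a mixture of two centered Gaussians.

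\begin{theorem}\label{thm:lower}
There is an absolute constant $\A_0$ with the following property. If $\A/\sigma_1\ge\A_0$ and $\tau$ exceeds a threshold depending on $\A/\sigma_1$, then the optimal input for the noise \eqref{eq:noise} satisfies
\begin{equation}
|\supp(P_{X^\star})|\ge\frac{\A^2}{300\,\sigma_1^2}.\label{eq:lower}
\end{equation}
Consequently, the largest support size over all additive eavesdroppers is $\Theta(1+\A^2/\sigma_1^2)$.
\end{theorem}

The last result shows that additivity cannot be dropped from Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:univ}
Let $P$ be a symmetric distribution on $[-\A,\A]$ such that
\begin{equation}
\int\e^{-x^2/(2\sigma_1^2)}\dd P(x)\le\frac14.\label{eq:spread}
\end{equation}
Then there is a channel $P_{Y_2|Y_1}$ for which $C_s>0$ and $P$ is the unique optimal input.
\end{theorem}

The uniform distribution satisfies \eqref{eq:spread} when $\A\ge2\sqrt{2\pi}\,\sigma_1$. Moreover, if $\A>\sqrt{2\log4}\,\sigma_1\approx1.67\,\sigma_1$, then \eqref{eq:spread} holds whenever enough mass lies at $\pm\A$. In that range, every closed symmetric subset of $[-\A,\A]$ containing $\pm\A$ is the support of the unique optimal input for some degraded eavesdropper.

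\section{Proofs of the Main Results}\label{sec:proofs}
By scaling, we take $\sigma_1=1$. We write $Y=Y_1$ and denote its density by $f$.

\subsection{Proof of the bound in \eqref{eq:upper}}
For an additive eavesdropper, $\E[\Xi''(X)]$ is the loss of Fisher information from $Y_1$ to $Y_2$, and is positive. If the support is large, this quantity can be imitated by a combination of differences of $\Xi$ between support points, which must vanish. The work lies in making the imitation good enough for all laws of $N$ at once.

Let $X$ be a nonconstant optimal input. Translating $X$ translates $\Xi$, so we may assume that the extreme support points are $\pm B$, with $0<B\le\A$. Put $a=\max(1,B)$. In this subsection, $C$ denotes absolute constants that may change from line to line. With $s=f'/f$ and $V(y)=\mathrm{Var}(X|Y=y)$, differentiation gives the familiar relations \cite{hatsell}
\begin{equation}
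s(y)=\E[X|Y=y]-y,\qquad s'=V-1,\qquad 0\le V\le a^2,\qquad |V'|\le2a^3,\label{eq:score}
\end{equation}
where the last bound holds because $V'$ is the third central moment of the posterior. Let $f_2$ be the density of $Y_2$ and let $s_2=f_2'/f_2$. Let $Y'$ be a conditionally independent copy of $Y$ given $Y_2$.

\begin{lemma}\label{lem:second}
The function $\Xi$ is smooth. Let $h$ be continuous with compact support, and put $H=\phi*h$ and $\zeta=H/f$. Then
\begin{equation}
\int\Xi''h=\cE-\frac12\E\big[(\zeta(Y)-\zeta(Y'))(V(Y)-V(Y'))\big],\qquad
\cE=\E\big[\zeta(Y)(s(Y')-s_2(Y_2))^2\big],\label{eq:second}
\end{equation}
and both expectations converge absolutely.
\end{lemma}
\begin{IEEEproof}
Differentiating $f_2(z)=\E[f(z-N)]$, as in \cite{blachman}, gives $s_2(Y_2)=\E[s(Y')|Y_2]$ and
\begin{equation}
1+s_2'(Y_2)=\E\big[V(Y')+(s(Y')-s_2(Y_2))^2\,\big|\,Y_2\big]\ge0.\label{eq:s2}
\end{equation}
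Let $q$ be the density of $N_2=N_1+N$. For every real $x$, the quantity $-\D(P_{Y_2|X=x}\|P_{Y_2})=\E[\log(f_2(x+N_2)/q(N_2))]$ is finite by data processing. Tonelli's theorem, applied to second differences, shows that its distributional second derivative is $\phi*V_2-1$, where $V_2(y)=\E[1+s_2'(y+N)]\ge0$. In particular, $\phi*V_2$ is finite almost everywhere. Up to a Gaussian factor it is the Laplace transform of a nonnegative function, so it is finite and smooth everywhere. Therefore $\Xi''=\phi*(V_2-V)$ and
\[
\int\Xi''h=\E\big[\zeta(Y)(1+s_2'(Y_2)-V(Y))\big],
\]
with absolute convergence. Now insert \eqref{eq:s2} and use the exchangeability of $Y$ and $Y'$.
\end{IEEEproof}

By continuity, $\Xi$ is constant on the support of $X$. This is the only consequence of optimality used in the next two lemmas.

\begin{lemma}\label{lem:test}
Let $K$ be a sufficiently large absolute constant, let $n\ge Ka^2$ be even, and put $R=4\sqrt n$. If the support has more than $n$ points, there is an $h$ as in Lemma~\ref{lem:second} such that $\int\Xi''h=0$ and
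\begin{align}
|\zeta(y)-1|+|\zeta'(y)|&\le2^{-n}\e^{Ca(|y|+a)},&&y\in\mathbb R,\label{eq:P1}\\
\zeta(y)&\ge\tfrac12\min(1,R^2/y^2),&&y\in\mathbb R,\label{eq:P2}\\
H(y)&\le9\e^{-\sqrt n|y-t|}H(t),&&|y|\ge R,\ t\text{ between }0\text{ and }y.\label{eq:P3}
\end{align}
In particular, $|\zeta-1|\le2^{-n/2}$ on $[-2R,2R]$.
\end{lemma}
\begin{IEEEproof}
Choose support points $-B=x_0<\dots<x_n=B$. Let $\cI F$ be the polynomial of degree at most $n$ that interpolates a smooth function $F$ at these points. Square brackets denote divided differences. By the Hermite--Genocchi formula \cite{deboor}, $n!\,F[z_0,\dots,z_n]$ is the average of $F^{(n)}(\sum_j\lambda_jz_j)$ over $\lambda$ in the probability simplex.

Put $\Delta=2^{-n}B$. Let $\iota=-1$ if $X\ge0$ and $\iota=1$ otherwise. Let $T$ be a sum of two independent uniform variables on $[0,1]$, independent of $X$. Then $\tilde X=X+\iota\Delta T$ lies in $[-B,B]$. Define
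\begin{align}
\cL_0F&=\Delta^{-2}\,\E[F(X)-2F(X+\iota\Delta)+F(X+2\iota\Delta)]=\E[F''(\tilde X)],\\
\cL F&=\cL_0(\cI F)+\Lambda F[x_0,\dots,x_n],\qquad \Lambda=8\Delta^{-2}(2B)^n=8^{n+1}B^{n-2}.
\end{align}
The functional $\cL$ is a linear combination of evaluations at the $x_j$, and it annihilates affine functions. By Taylor's formula, $\cL F=\int F''h$, where $h(x)=\cL[(\cdot-x)_+]$ is continuous and vanishes outside $[-B,B]$. Since $\Xi$ is constant on the $x_j$, we have $\int\Xi''h=0$. The interpolation remainder is
\[
F(x)-\cI F(x)=\big(F[x_0,\dots,x_{n-1},x]-F[x_0,\dots,x_n]\big)\prod_{j<n}(x-x_j),
\]
and $|\cL_0G|\le4\Delta^{-2}\max_{[-B,B]}|G|$ for every $G$. Hence
\begin{equation}
\big|\cL F-\cL_0F-\Lambda F[x_0,\dots,x_n]\big|\le\frac\Lambda2\max_{|x|\le B}\big|F[x_0,\dots,x_{n-1},x]-F[x_0,\dots,x_n]\big|.\label{eq:rem}
\end{equation}

First, fix $y$ and $j\in\{0,1\}$, and take $F$ with $F''(x)=\phi^{(j)}(y-x)$. Then $\cL F=H^{(j)}(y)$ and $\E[F''(X)]=f^{(j)}(y)$, so \eqref{eq:rem} gives
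\[
|H^{(j)}(y)-f^{(j)}(y)|\le2\Delta\max_{[-B,B]}|F'''|+\frac{2\Lambda}{n!}\max_{[-B,B]}|F^{(n)}|.
\]
Cauchy's estimate on a circle of radius $16a$, together with $f(y)\ge\phi(y)\e^{-a|y|-a^2/2}$, yields
\[
|\phi^{(k)}(y-x)|\le k!\,(16a)^{-k}f(y)\e^{Ca(|y|+a)},\qquad |x|\le a,\ k\ge0.
\]
Since $\Lambda(16a)^{-(n-2)}\le2^{11-n}$ and $\zeta'=(H'-f')/f-(\zeta-1)s$, we obtain \eqref{eq:P1}. For large $K$, the last assertion of the lemma follows, and so does \eqref{eq:P2} for $|y|\le R$.

Second, let $y\ge R$ and $F''(x)=\phi(y-x)$. Then $F^{(k+2)}(x)=\mathrm{He}_k(y-x)\phi(y-x)$, where the monic Hermite polynomial $\mathrm{He}_k$ has all its zeros in $[-2\sqrt k,2\sqrt k]$. Since $y-x\ge3\sqrt n$ on $[-B,B]$, both $F^{(n)}$ and $F^{(n+1)}$ are positive there. Thus $0<F[x_0,\dots,x_{n-1},x]\le F[x_0,\dots,x_n]$, and \eqref{eq:rem} becomes
\begin{equation}
H_0+\tfrac12H_1\le H\le H_0+\tfrac32H_1,\qquad H_0(y)=\E[\phi(y-\tilde X)],\quad H_1(y)=\Lambda F[x_0,\dots,x_n]>0.\label{eq:sandwich}
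\end{equation}
Using $\E[\e^{-tT}]\ge(1+t)^{-2}$ for $t\ge0$, we get
\[
\zeta(y)\ge\E\big[\e^{-(y+a)\Delta T}\big]\ge(1+2\Delta y)^{-2}\ge(1+2\Delta R)^{-2}R^2/y^2,
\]
which proves \eqref{eq:P2} for large $K$.

For $t\ge3\sqrt n$, the logarithmic derivatives of $\phi(t)$ and of $\mathrm{He}_{n-2}(t)\phi(t)$ are at most $-t+n/(t-2\sqrt n)\le-2\sqrt n$. The functions $H_0$ and $H_1$ are positive mixtures of translates of these, so they obey the same bound on $[R,\infty)$. By \eqref{eq:sandwich}, $H(y)\le3\e^{-\sqrt n(y-t)}H(t)$ for $R\le t\le y$. For $0\le t\le R$, the bound $s(v)\le a-v$ gives
\[
H(R)/H(t)\le3f(R)/f(t)\le3\e^{-(R-t)(R/2-a)}\le3\e^{-\sqrt n(R-t)}.
\]
This proves \eqref{eq:P3}. Since $n$ is even, the case $y\le-R$ is the same, with the roles of $x_0$ and $x_n$ exchanged in \eqref{eq:rem}.
\end{IEEEproof}

\begin{lemma}\label{lem:pos}
If the absolute constant $K$ is large enough and $n\ge Ka^2$, then \eqref{eq:P1}--\eqref{eq:P3} imply $\int\Xi''h>0$.
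\end{lemma}
\begin{IEEEproof}
Let $N'=Y_2-Y'$. The law of $(N,N',Y)$ is $P_N(\mathrm d\nu)P_N(\mathrm d\nu')f(y)u(y)^2\dd y$, where
\[
u(y)=\sqrt{f(y+d)/f_2(y+\nu)},\qquad d=\nu-\nu',
\]
and $Y'=y+d$. Let $\langle\cdot\rangle$ denote integration with respect to $P_N\otimes P_N$. We have
\begin{align}
\cE&=4\Big\langle\int Hu'^2\Big\rangle,\label{eq:E1}\\
\cE&\ge\frac14\E\big[\min(\zeta(Y),\zeta(Y'))\,(s(Y)-s(Y'))^2\big],\label{eq:E2}
\end{align}
where \eqref{eq:E1} follows from $2u'/u=s(y+d)-s_2(y+\nu)$; and \eqref{eq:E2} follows by averaging $\cE$ with its version in which $Y$ and $Y'$ are exchanged.

\emph{Step 1: a lower bound on $\cE$.} Let $J=[-2a,2a]$ and $u_*=\min_Ju$. The conditional mean $\hat x(y)=\E[X|Y=y]$ is nondecreasing with values in $[-a,a]$, so $\int|\hat x(y+d)-\hat x(y)|\dd y\le2a|d|$. By \eqref{eq:score}, $\int_J|s(y)-s(y+d)|\dd y\ge2a|d|$, and hence $\int_J(s(y)-s(y+d))^2\dd y\ge ad^2$. For $y\in J$ we have $f(y)\ge\phi(3a)$ and, by \eqref{eq:P2}, $\min(\zeta(y),\zeta(y+d))\ge\frac12\min(1,d^{-2})$. Thus \eqref{eq:E2} gives
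\[
\cE\ge\tfrac18a\phi(3a)\langle u_*^2\min(1,d^2)\rangle.
\]
Also, $u(0)^2\le2u_*^2+8a\phi(3a)^{-1}\int Hu'^2$ by the Cauchy--Schwarz inequality. Together with \eqref{eq:E1}, this shows that
\begin{equation}
\langle u(0)^2\min(1,d^2)\rangle\le\e^{Ca^2}\cE.\label{eq:u0}
\end{equation}
In particular $\cE>0$, because $N$ is not constant.

\emph{Step 2: distant pairs.} By exchangeability, the term subtracted in \eqref{eq:second} is at most $\E[k(Y,Y')]$, where
\[
k(y,y')=(\zeta(y)-\zeta(y'))_+\,|V(y)-V(y')|\le a^2\zeta(y).
\]
On $\Omega=\{|y|\le R,\ |y'|\ge2R\}$ we have $k\le2a^2$ and $|s(y)-s(y')|\ge|y'|-R-2a\ge|y'|/4$. By \eqref{eq:P2}, the quantity inside the expectation in \eqref{eq:E2} is at least $R^2/32=n/2$ there. Therefore
\begin{equation}
\E[k(Y,Y')\mathbf 1_\Omega]\le\frac{16a^2}n\cE.\label{eq:far}
\end{equation}

\emph{Step 3: the remaining pairs.} Let $k_d(y)=k(y,y+d)\mathbf 1_{\{(y,y+d)\notin\Omega\}}$. Then
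\begin{equation}
k_d\le2a^22^{-n/2}\ \text{ on }[-R,R],\qquad fk_d\le a^2H\ \text{ on }\mathbb R.\label{eq:kd}
\end{equation}
We claim that
\begin{align}
\int fk_d&\le2^{-n/2}\e^{Ca^2}\min(1,d^2),\label{eq:c1}\\
\int fk_d\,(u-u(0))^2&\le\Big(\frac{36a^2}n+n2^{-n/2}\e^{Ca^2}\Big)\int Hu'^2.\label{eq:c2}
\end{align}
If $|d|\le1$, then \eqref{eq:score} and \eqref{eq:P1} give $k_d(y)\le d^22^{-n}\e^{Ca(|y|+a)}$, which integrates to \eqref{eq:c1}. If $|d|>1$, then \eqref{eq:c1} follows from \eqref{eq:kd}, since \eqref{eq:P3} with $t=\pm R$ gives $\int_{|y|>R}H\le27\phi(3\sqrt n)$.

The bound \eqref{eq:c2} is a weighted Hardy inequality, and we prove it on the positive half-line; the negative one is the same. For $0\le t\le y\le R$, we have $f(y)\le\e^{a^2/2}f(t)\le2\e^{a^2/2}H(t)$. Hence
\[
f(y)(u(y)-u(0))^2\le2R\e^{a^2/2}\int_0^\infty Hu'^2,\qquad 0\le y\le R.
\]
For $y\ge R$, \eqref{eq:P3} gives
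\[
\sqrt{H(y)}\,|u(y)-u(0)|\le3\int_0^y\e^{-\sqrt n(y-t)/2}\sqrt{H(t)}\,|u'(t)|\dd t,
\]
so $\int_R^\infty H(u-u(0))^2\le\frac{36}n\int_0^\infty Hu'^2$ by Young's convolution inequality. These two bounds and \eqref{eq:kd} prove \eqref{eq:c2}.

Collecting the estimates,
\begin{align}
\E[k(Y,Y')]&\le\frac{16a^2}n\cE+2\Big\langle u(0)^2\int fk_d\Big\rangle+2\Big\langle\int fk_d\,(u-u(0))^2\Big\rangle\label{eq:fin1}\\
&\le\Big(\frac{34a^2}n+n2^{-n/2}\e^{Ca^2}\Big)\cE,\label{eq:fin2}
\end{align}
where \eqref{eq:fin1} uses \eqref{eq:far}; and \eqref{eq:fin2} uses \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:u0} and \eqref{eq:E1}. For large $K$, the factor in parentheses is less than one. Since $0<\cE<\infty$, the lemma follows from \eqref{eq:second}.
\end{IEEEproof}

Lemmas~\ref{lem:test} and~\ref{lem:pos} show that every optimal input has at most $Ka^2+2$ points, which is \eqref{eq:upper}.

For uniqueness, suppose that $P$ and $Q$ are optimal, and let $r=(\phi*Q)/(\phi*P)$. The divergence in \eqref{eq:gap} vanishes, so $r(Y)=r(Y')$ almost surely. From the law of $(N,N',Y)$ and continuity, $r$ has a nonzero period. Since both supports are finite, $r$ also has a limit in $[0,\infty]$ at infinity. Hence $r\equiv1$ and $Q=P$. This proves Theorem~\ref{thm:upper}.

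\subsection{Rare impulses: Proof of the bound in \eqref{eq:lower}}
As $\tau\to\infty$, the impulses act like a quadratic cost on the input, together with a reward for mass at the endpoints. Let $\beta=\mathbb P(|W|<\theta)$. For a symmetric input $P$, define
\begin{equation}
\Phi(P)=-\D(f\|\phi_{\sqrt2})+\beta\log P(\{\A\})\in[-\infty,0].
\end{equation}
The optimal input $P_\tau$ for the noise \eqref{eq:noise} is symmetric, by uniqueness.

\begin{lemma}\label{lem:limit}
For fixed $\A$, every weak limit point of $P_\tau$ as $\tau\to\infty$ maximizes $\Phi$ over symmetric inputs.
\end{lemma}
\begin{IEEEproof}
Error terms in this proof are uniform over symmetric inputs $P$, and $c_\tau,c_\tau'$ do not depend on $P$. Let $U$ indicate an impulse, and let $g_\tau=\phi_\tau*P$. From $\mathsf h(Y_2)=(1-p)\mathsf h(f)+p\,\mathsf h(g_\tau)+\mathsf H(U)-\mathsf H(U|Y_2)$ we obtain
\begin{equation}
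\frac{S(P)}p=c_\tau+\mathsf h(f)-\mathsf h(g_\tau)+\int g_\tau\,\psi\Big(\log\frac{(1-p)f}{p\,g_\tau}\Big),\label{eq:Sp}
\end{equation}
where $\psi(t)=\log(1+\e^t)+\e^t\log(1+\e^{-t})$. The derivative $\psi'(t)=\e^t\log(1+\e^{-t})$ lies in $(0,1)$, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Also, $\psi(t)-t_+$ is bounded.

The argument of $\psi$ in \eqref{eq:Sp} is $\ell_\tau+r_P-\log(g_\tau/\phi_\tau)$, where
\[
\ell_\tau(z)=\frac{\theta^2\tau^2}2+\log\frac{\phi(|z|-\A)}{\phi_\tau(z)},\qquad
r_P(z)=\log\E\big[\e^{-(\A-X)|z|+(\A^2-X^2)/2}\big].
\]
Since $|\log(g_\tau/\phi_\tau)(z)|\le(\A|z|+\A^2/2)/\tau^2$, this last term changes the integral by $o(1)$. Also, $\mathsf h(g_\tau)=\mathsf h(\phi_\tau)+o(1)$. Taylor's formula gives
\begin{equation}
\tau g_\tau(\tau w)=\phi(w)+\frac{\E[X^2]}{2\tau^2}(w^2-1)\phi(w)+O(\tau^{-3}\e^{-w^2/4}).\label{eq:taylor}
\end{equation}
The functions $\tau^{-2}\ell_\tau(\tau w)$ are uniformly bounded above for $\tau\ge2$, and they converge pointwise to $(\theta^2-w^2)/2$. By dominated convergence, integration by parts and the choice of $\theta$,
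\[
\int(g_\tau-\phi_\tau)\psi(\ell_\tau)=\frac{\E[X^2]}4\,\E\big[(W^2-1)(\theta^2-W^2)_+\big]+o(1)=-\frac{\E[X^2]}4+o(1).
\]
As $\mathsf h(f)-\E[X^2]/4$ equals $-\D(f\|\phi_{\sqrt2})$ up to a constant, we arrive at
\begin{equation}
\frac{S(P)}p=c_\tau'-\D(f\|\phi_{\sqrt2})+T_\tau(P)+o(1),\qquad T_\tau(P)=\int g_\tau\big[\psi(\ell_\tau+r_P)-\psi(\ell_\tau)\big].\label{eq:exp}
\end{equation}

If $r_P$ is replaced by a constant $c$, the last integral tends to $\beta c$, by \eqref{eq:taylor} and the limits of $\psi'$. Now $r_P\le\A^2/2$, and $r_P(z)$ decreases to $\log P(\{\A\})$ as $|z|\to\infty$. Hence $\liminf T_\tau(P)\ge\beta\log P(\{\A\})$ for every fixed $P$.

Suppose that $P_\tau\to P_\infty$ along a sequence, and fix $z_0>0$. The interval $[-z_0,z_0]$ has vanishing mass under $g_\tau$. Outside it, $r_{P_\tau}\le r_{P_\tau}(z_0)$, and $r_{P_\tau}(z_0)\to r_{P_\infty}(z_0)$. Thus $\limsup T_\tau(P_\tau)\le\beta r_{P_\infty}(z_0)$, and letting $z_0\to\infty$ gives $\limsup T_\tau(P_\tau)\le\beta\log P_\infty(\{\A\})$. The divergence in \eqref{eq:exp} is weakly continuous in the input, by dominated convergence. Therefore $S(P_\tau)\ge S(P)$ implies $\Phi(P_\infty)\ge\Phi(P)$.
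\end{IEEEproof}

We count mass points by showing that a Gaussian mixture is too close to a smooth target to have few components, a strategy used in \cite{WBD}. Exponential bounds of the following kind are due to Wu and Verd\'u \cite{WV}. The proof given here uses the trigonometric moment method of Ma, Wu and Yang \cite{MWY}.

\begin{lemma}\label{lem:approx}
If a distribution $Q$ is supported on $k$ points, then $\D(\phi*Q\|\phi_{\sqrt2})\ge\e^{-8k}$.
\end{lemma}
\begin{IEEEproof}
Let $\omega=\sqrt{\pi/k}$ and $v=\|\phi*Q-\phi_{\sqrt2}\|_1$. Choose a unit vector $(c_0,\dots,c_k)\in\mathbb C^{k+1}$ such that $G(x)=|\sum_jc_j\e^{\mathrm ij\omega x}|^2$ vanishes on $\supp(Q)$. Integrating over one period gives $\E[G(W)]\ge\frac{2\pi}\omega\phi(\pi/\omega)=\sqrt{2k}\,\e^{-\pi k/2}$. On $[-k\omega,k\omega]$, the characteristic functions of $Q$ and $W$ differ by at most $\e^{\pi k/2}v$. Expanding $G$, we get $\E[G(W)]\le(k+1)\e^{\pi k/2}v$. By Pinsker's inequality, the divergence is at least $v^2/2\ge k(k+1)^{-2}\e^{-2\pi k}\ge\e^{-8k}$.
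\end{IEEEproof}

We can now prove \eqref{eq:lower}. Let $\A$ be large, and write a maximizer of $\Phi$ as
\[
P=\alpha(\delta_{-\A}+\delta_{\A})+(1-2\alpha)Q,\qquad \alpha=P(\{\A\})>0.
\]
If $L$ labels these three components, then
\begin{equation}
\D(f\|\phi_{\sqrt2})=2\alpha\,\D(\phi(\cdot-\A)\|\phi_{\sqrt2})+(1-2\alpha)\,\D(\phi*Q\|\phi_{\sqrt2})-\mathsf H(L)+\mathsf H(L|Y).\label{eq:label}
\end{equation}
The first divergence on the right lies between $\A^2/4$ and $\A^2/4+1$. Hence $\alpha\ge1/4$ would give $\Phi\le-\A^2/8+\log3$, whereas the choice $\alpha=\A^{-2}$, $Q=\delta_0$ gives $\Phi\ge-2\log\A-O(1)$. So $\alpha<1/4$.

Keep $\alpha$, and replace $Q$ by the law $Q_0$ of $W$ conditioned on $|W|\le\A/2$. By data processing, $\D(\phi*Q_0\|\phi_{\sqrt2})\le-\log(1-\e^{-\A^2/8})$. For this new input, thresholds at $\pm3\A/4$ recover $L$ from $Y$ with error probability at most $\e^{-\A^2/32}$. By Fano's inequality, its value of $\mathsf H(L|Y)$ is $O(\A^2\e^{-\A^2/32})$. Comparing the two inputs in \eqref{eq:label}, the optimality of $P$ yields
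\[
\D(\phi*Q\|\phi_{\sqrt2})\le\e^{-\A^2/33}
\]
for all $\A$ above an absolute constant $\A_0$. By Lemma~\ref{lem:approx}, every maximizer of $\Phi$ has at least $\A^2/264$ support points.

If \eqref{eq:lower} failed along a sequence $\tau\to\infty$, a weak limit point of that sequence would have fewer than $\A^2/300$ support points. This contradicts Lemma~\ref{lem:limit}. The last assertion of Theorem~\ref{thm:lower} follows from \eqref{eq:upper} and \eqref{eq:lower}, the lower bound being trivial for $\A<\A_0$.

\subsection{Prescribing the input: Proof of Theorem~\ref{thm:univ}}
A given input can be made optimal for a given channel by designing the cost function \cite{gastpar}. Here the constraint is fixed, and we design the eavesdropper so that $\Xi$ is constant on $[-\A,\A]$. The eavesdropper will learn either $Y$ itself or a pair of points containing $Y$. Throughout, $f=\phi*P$ is even.

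A \emph{symbol} is a triple $(c,t,b)\in\mathbb R\times(0,\infty)\times\mathbb R$. It stands for the pair of points $c\pm t$ with weights $w_\pm=\frac t\pi\e^{\pm t(c-b)}$. A positive measure $\mu$ on symbols defines the measure
\[
\Pi=(w_+\delta_{c+t}+w_-\delta_{c-t})(\mathrm dy)\,\mu(\mathrm dc,\mathrm dt,\mathrm db).
\]
Call $\mu$ \emph{admissible} if the $y$-marginal of $\Pi$ has a density $\lambda$ bounded by some $M<\infty$. An admissible $\mu$ defines a channel as follows. Given $Y=y$, with probability $\lambda(y)/M$ the output is a symbol drawn from the conditional law of $\Pi$ given $y$. Otherwise the output is $y$. Given $X=x$, the joint law of $(Y,Y_2)$ on the event that $Y_2$ is a symbol is then $\phi(y-x)\Pi/M$.

Let $\gamma(x)=\e^{-t^2/2}\phi(x-c)$, and define $x_*=x_*(c,t)$ by $f(c+t)/f(c-t)=\e^{2t(x_*-c)}$. Put $u=t(x-b)$ and $v=t(x_*-b)$. Then $w_\pm\phi(c\pm t-x)=\frac t\pi\gamma(x)\e^{\pm u}$, while $w_\pm f(c\pm t)$ is proportional to $\e^{\pm v}$. By \eqref{eq:Xicond},
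\begin{equation}
M\,\Xi(x)=F_\mu(x):=\int\xi_{c,t,b}(x)\dd\mu,\qquad
\xi_{c,t,b}(x)=\frac{2t}\pi\gamma(x)\Big[(u-v)\sinh u-\cosh u\,\log\frac{\cosh u}{\cosh v}\Big]\ge0.
\end{equation}
As a function $j(u)$, the bracket satisfies $j''-j=\sech u$ and $j(v)=j'(v)=0$. Hence $j(u)=\int_v^u\sinh(u-w)\sech w\dd w$. For bounded $m$, it follows that
\begin{equation}
\int\xi_{c,t,b}(x)m(b)\dd b=2t\gamma(x)\int_{x_*}^x\sinh(t(x-w))\,\mathcal K_tm(w)\dd w,\qquad
\mathcal K_tm(w)=\frac t\pi\int m(w-b)\sech(tb)\dd b.\label{eq:mix}
\end{equation}
For $m\equiv1$ we have $\mathcal K_tm\equiv1$, and \eqref{eq:mix} equals $2\gamma(x)(\cosh(t(x-x_*))-1)$. In terms of the pair $\{y,y'\}=\{c\pm t\}$, this is
\begin{equation}
\eta_{y,y'}(x)=\sqrt{\frac{f(y')}{f(y)}}\,\phi(y-x)+\sqrt{\frac{f(y)}{f(y')}}\,\phi(y'-x)-2\e^{-(y-y')^2/8}\phi\Big(\frac{y+y'}2-x\Big).\label{eq:eta}
\end{equation}

We first make $F_\mu$ nearly constant, and then remove the error exactly. Let $\mu_0$ be the measure on $\{c=0,\ t\ge1\}$ with density $\e^{-t^2-b^2/2}$ in $(t,b)$. It is admissible, since $\int w_\pm\e^{-t^2-b^2/2}\dd b=\sqrt{2/\pi}\,t\e^{-t^2/2}$. For an entire function $F$, let $\|F\|$ be its maximum modulus on the disk $|z|\le\A+2$.

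\begin{lemma}\label{lem:near}
Under \eqref{eq:spread}, there is an $\epsilon>0$ for which $\|F_{\mu_1}-(1+\epsilon)\|$ can be made arbitrarily small by an admissible $\mu_1\ge\epsilon\mu_0$ with $F_{\mu_1}$ even and entire. Moreover, $\mu_1$ has a component with a positive density on a rectangle of pairs $(y,y')$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa(t)=4\e^{-t^2/2}\sqrt{f(2t)/f(0)}$. By \eqref{eq:eta},
\[
F_1(x):=\int\sqrt{f(y)/f(0)}\,\eta_{y,0}(x)\dd y=1+\frac{\phi(x)}{f(0)}-(\kappa*\phi)(x).
\]
Condition \eqref{eq:spread} says that $q:=\phi(0)/f(0)\ge4$. In particular $f\ne\phi$, so $\int\sqrt{f\phi}<1$ and
\[
\epsilon:=F_1(0)-1=q-2\sqrt q\int\sqrt{f\phi}>0.
\]
Since $f$ is even, there is a constant $c'$ such that
\[
F_2(x):=\int_0^\infty(\kappa(t)+\epsilon)\,\eta_{t,-t}(x)\dd t=(\kappa*\phi)(x)+\epsilon-c'\phi(x).
\]
Thus $F_1+F_2-1-\epsilon$ is a multiple of $\phi$. It vanishes at $0$, because $\eta_{t,-t}(0)=0$. Hence $F_1+F_2\equiv1+\epsilon$.

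The measure behind this identity is not admissible, so we approximate it. Let $T>1$, $0<\Delta<1/(2T)$ and $0<\vartheta\le1/2$. Let $\mu_1$ be the sum of three parts:
\begin{itemize}
\item pairs $\{y,y'\}$ with $1/T\le|y|\le T$ and $|y'|\le\Delta$, with density $\frac1{2\Delta}\sqrt{f(y)/f(0)}\,\e^{-\vartheta b^2}$ in $(y,y',b)$;
\item symbols with $c=0$ and $1/T\le t\le T$, with density $(\kappa(t)+\epsilon)\e^{-\vartheta b^2}$ in $(t,b)$;
\item the restriction of $\epsilon\mu_0$ to $t>T$.
\end{itemize}
This measure is admissible and dominates $\epsilon\mu_0$. It is invariant under $(c,b)\mapsto(-c,-b)$, so $F_{\mu_1}$ is even.

For $m(b)=\e^{-\vartheta b^2}$, the function $\mathcal K_tm$ is entire and bounded by $\e^{|w|^2/2}$. As $\vartheta\to0$, it tends to $1$ locally uniformly in $(w,t)\in\mathbb C\times(0,\infty)$. By \eqref{eq:mix}, $F_{\mu_1}$ is entire, and the contribution of the third part tends to zero in norm as $T\to\infty$. By \eqref{eq:eta}, the integrals defining $F_1$ and $F_2$ converge absolutely and locally uniformly for complex $x$. Letting $\vartheta\to0$, then $\Delta\to0$, and then $T\to\infty$, we obtain $\|F_{\mu_1}-F_1-F_2\|\to0$.
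\end{IEEEproof}

\begin{lemma}\label{lem:exact}
There is a constant $C_{\A}$, depending only on $\A$, with the following property. Let $\Gamma$ be an even entire function, real on $\mathbb R$, with $\Gamma(0)=0$. Then there is a signed measure $\mu_\Gamma$ with $|\mu_\Gamma|\le C_{\A}\|\Gamma\|\mu_0$ and $F_{\mu_\Gamma}=\Gamma$ on $[-\A,\A]$.
\end{lemma}
\begin{IEEEproof}
Constants in this proof may depend on $\A$. For $t\ge1$, let
\[
U_t(x)=\e^{-x^2}\big(\cos((t^3-1)x)-1\big),\qquad G_t=U_t''-t^2U_t,\qquad m_t(b)=\operatorname{Re}G_t\Big(b+\frac{\mathrm i\pi}{2t}\Big).
\]
The operator $\mathcal K_t$ has Fourier multiplier $\sech(\pi\omega/(2t))$, and the map $G_t\mapsto m_t$ has multiplier $\cosh(\pi\omega/(2t))$. Therefore $\mathcal K_tm_t=G_t$; this is a form of Stieltjes inversion. For $c=0$ we have $x_*=0$. Since $U_t(0)=U_t'(0)=0$, \eqref{eq:mix} gives
\begin{equation}
\int\xi_{0,t,b}(x)m_t(b)\dd b=2t^2\phi(t)\e^{-x^2/2}U_t(x).\label{eq:atom}
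\end{equation}
Direct differentiation shows that
\begin{equation}
|m_t(b)|\le Ct^6(1+b^2)\e^{-b^2+\pi t^2/2}\le C'\e^{2t^2-b^2/2}.\label{eq:mt}
\end{equation}

Take an even smooth function $\chi$, equal to $1$ on $[-\A,\A]$ and supported in $[-\A-1,\A+1]$, with $|\chi^{(k)}|\le C^{k+1}(k!)^{4/3}$ for all $k$. Such Gevrey cutoffs exist for every exponent greater than one \cite[Secs.~1.3--1.4]{hormander}. Let $g(x)=\chi(x)\e^{3x^2/2}\Gamma(x)$. The Leibniz rule and Cauchy's estimate give $|g^{(k)}|\le C^{k+1}(k!)^{4/3}\|\Gamma\|$. Integrating by parts $k$ times and optimizing over $k$, we find that
\begin{equation}
g(x)=\int_0^\infty\hat g(\omega)\cos(\omega x)\dd\omega,\qquad |\hat g(\omega)|\le C\|\Gamma\|\e^{-\omega^{3/4}/C}.\label{eq:gev}
\end{equation}
Since $g(0)=0$, we may replace $\cos(\omega x)$ by $\cos(\omega x)-1$. Substituting $\omega=t^3-1$ gives
\begin{equation}
\Gamma(x)=\e^{-x^2/2}\int_1^\infty3t^2\hat g(t^3-1)U_t(x)\dd t,\qquad |x|\le\A.\label{eq:Gamma}
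\end{equation}
Let $\mu_\Gamma$ have density $3\hat g(t^3-1)m_t(b)/(2\phi(t))$ on $\{c=0,\ t\ge1\}$. Because $(t^3-1)^{3/4}$ grows faster than $t^2$, \eqref{eq:mt} and \eqref{eq:gev} imply $|\mu_\Gamma|\le C_{\A}\|\Gamma\|\mu_0$. This bound justifies Fubini's theorem, and \eqref{eq:atom} and \eqref{eq:Gamma} give $F_{\mu_\Gamma}=\Gamma$ on $[-\A,\A]$.
\end{IEEEproof}

To finish, use Lemma~\ref{lem:near} to choose $\mu_1$ such that $F_{\mu_1}(0)>0$ and $\Gamma=F_{\mu_1}(0)-F_{\mu_1}$ satisfies $C_{\A}\|\Gamma\|\le\epsilon$. By Lemma~\ref{lem:exact}, the measure $\mu=\mu_1+\mu_\Gamma$ satisfies $0\le\mu\le2\mu_1$, so it is admissible. For its channel, $\Xi$ equals the positive constant $F_{\mu_1}(0)/M$ on $[-\A,\A]$. By Lemma~\ref{lem:kkt}, $P$ is optimal and $C_s>0$.

If $Q$ is also optimal, the divergence in \eqref{eq:gap} vanishes. Hence $(\phi*Q)/f$ takes the same value at the two points of $\mu$-almost every symbol. The correction $\mu_\Gamma$ lives on $\{c=0\}$, so this holds for almost every pair in the rectangle of Lemma~\ref{lem:near}. The ratio is therefore constant on an interval, and by analyticity on $\mathbb R$. Thus $Q=P$, which proves Theorem~\ref{thm:univ}.

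\section{Conclusion}\label{sec:conc}
We have determined how far the support of the optimal input can be bounded from the legitimate channel alone. Over additive eavesdroppers, the order $\A^2/\sigma_1^2$ of \cite{BD} holds uniformly at large amplitude and cannot be lowered. Any subquadratic bound must therefore use further properties of the eavesdropper's noise, and cannot hold uniformly even over mixtures of two centered Gaussians. Over all degraded eavesdroppers, there is no finite bound once $\A>\sqrt{2\log4}\,\sigma_1$.

Theorem~\ref{thm:lower} is a worst-case statement. Its noise depends on $\A/\sigma_1$, so it does not give the growth rate for a fixed noise law such as the Gaussian. Its secrecy-capacity is also small, since $C_s\le\mathsf H(U)+p\,I(X^\star;Y_1)\to0$ as $\tau\to\infty$. It would be useful to know whether the quadratic order persists when $C_s$ is bounded away from zero.

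A second direction is to describe all inputs that are optimal for some degraded eavesdropper with $C_s>0$. Some restriction is needed, since a point mass has zero secrecy rate, but we do not claim that \eqref{eq:spread} is sharp.

\begin{thebibliography}{99}
\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp. 1355--1387, 1975.
\bibitem{ozel} O.~Ozel, E.~Ekrem, and S.~Ulukus, ``Gaussian wiretap channel with amplitude and variance constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10, pp. 5553--5563, 2015.
\bibitem{smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, no.~3, pp. 203--219, 1971.
\bibitem{egan} A.~Dytso, M.~Egan, S.~M. Perlaza, H.~V. Poor, and S.~Shamai, ``Optimal inputs for some classes of degraded wiretap channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018.
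\bibitem{BD} L.~Barletta and A.~Dytso, ``Scalar Gaussian wiretap channel: Properties of the support size of the secrecy-capacity-achieving distribution,'' arXiv:2109.01566, 2021.
\bibitem{DYPS} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, pp. 2006--2022, 2020.
\bibitem{favano} A.~Favano, L.~Barletta, and A.~Dytso, ``Amplitude constrained vector Gaussian wiretap channel: Properties of the secrecy-capacity-achieving input distribution,'' arXiv:2208.03384, 2022.
\bibitem{liu} G.~Liu, G.~Xu, and G.~Xu, ``When does a zero symbol improve secrecy? Optimal signaling for peak-constrained Gaussian wiretap channels,'' arXiv:2612.10847, 2026.
\bibitem{WBD} H.~Wang, L.~Barletta, and A.~Dytso, ``An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel,'' arXiv:2512.22691, 2025.
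\bibitem{firdaus} I.~M.~T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.
\bibitem{li} L.~Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.
\bibitem{fisher} L.~Barletta and A.~Dytso, ``Fisher information and support complexity of Gaussian mixtures,'' arXiv:2610.21726, 2026.
\bibitem{hatsell} C.~Hatsell and L.~Nolte, ``Some geometric properties of the likelihood ratio,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, no.~5, pp. 616--618, 1971.
\bibitem{blachman} N.~M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~2, pp. 267--271, 1965.
\bibitem{deboor} C.~de~Boor, ``Divided differences,'' \emph{Surv. Approx. Theory}, vol.~1, pp. 46--69, 2005.
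\bibitem{WV} Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. 48th Allerton Conf. Commun., Control, Comput.}, 2010.
\bibitem{MWY} Y.~Ma, Y.~Wu, and P.~Yang, ``On the best approximation by finite Gaussian mixtures,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, 2025.
\bibitem{gastpar} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~5, pp. 1147--1158, 2003.
\bibitem{hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd~ed. Springer, 1990.
\end{thebibliography}
\end{document}
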